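# Best-Arm Identification for Steady-State Tail Risk: The Markov Lower Bound Fails, and What Replaces It

Claude

*Autonomous unpublished manuscript*

## Abstract

The tail risk of a stochastic system is a property of its steady state, which is usually seen only through a dependent trajectory. We study fixed-confidence identification of the arm with the smallest stationary conditional value-at-risk (CVaR), mean or spectral risk. Each arm is a Markov chain on a Euclidean state space about which only a Lyapunov drift inequality is known. Losses may have infinite variance, and the chains may mix at a polynomial rate. We determine the exact sample complexity as the error probability $\delta$ tends to $0$. The usual change-of-measure bound is unattainable here: it can be too small by a factor of the order of the square root of the mixing time. The correct constant is obtained by admitting *hidden* Markov alternatives, even though the learner sees the full state and knows that the arms are Markov. We give a $\delta$-correct algorithm that attains this constant. When regenerations are visible, the constant reduces to an optimization over the law of one cycle. For a heavy-tailed queue, we find its exact order in the gap.

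## 1 Introduction

The tail risk of a queue, an inventory system or a trading strategy is commonly measured by the CVaR of its long-run distribution of delays or losses. A decision maker who compares such systems observes each of them along a trajectory. The observations are dependent, especially in the tail, since one large shock may take a long time to clear.

In fixed-confidence best-arm identification (BAI), an algorithm samples $K$ arms until it can name the best one with error probability at most $\delta$. For independent samples from standard models, the optimal expected number of samples is asymptotically $\log(1/\delta)$ divided by the value of a game between sampling proportions and alternative instances [5, 8]. This was proved for heavy-tailed means in [1]. Agrawal, Koolen and Juneja [2] proved it for CVaR under a known bound on the $(1+\epsilon)$-th moment. They motivate that bound by simulation, where it can be derived from a Lyapunov function [9]. However, such a bound concerns the stationary law of a Markov process, from which a simulator generally cannot draw independent samples.

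Much less is known under dependence. Selection procedures for steady-state simulation are justified by central limit approximations [10, 12]. Finite-sample error bounds under drift conditions exist [13], but they do not identify an optimal constant. For finite state spaces, the change-of-measure bound is attained in one-parameter families [15], and recently for general one-sided tests [19]. In another direction, Ram and Ramdas [17] and Degenne and Serré [6] show that this bound can fail for independent samples from irregular classes, and they identify the right constant for independent data.

**Contributions:** We solve the steady-state problem when the only prior knowledge about each arm is a drift inequality. The model contains the heavy-tailed class of [2], uniformly ergodic chains, and polynomially ergodic chains such as heavy-tailed queues.

*Key contribution:* We show that the optimal sample complexity is asymptotically $\log(1/\delta)/V(\mu)$, where $V(\mu)$ is the value of the game played against hidden Markov models with the same drift inequality. The lower bound (Theorem 3.1) applies to algorithms that need only be correct for fully observed chains with transition densities. The matching algorithm (Theorem 4.1) remains correct when part of the state is unobserved. Thus, on a continuous state space, knowing that the observations are Markov has no first-order value.

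**The classical bound:** The game against Markov alternatives has a value $V_{\rm M}(\mu)\ge V(\mu)$. For bounded losses and mixing time of order $1/\alpha$, the ratio can be of order $\alpha^{-1/2}$ or more (Theorem 3.3).

**Heavy tails:** For a queue whose service times have $2+\epsilon$ moments, $\epsilon\le2$, we show that $V(\mu)^{-1}$ is of order $\Delta^{-(1+2/\epsilon)}$ in the gap $\Delta$. At $\epsilon=1$ this is $\Delta^{-3}$, whereas independent stationary samples would give $\Delta^{-2}$.

Our proofs use several known ideas. Regeneration is from [16], and the moment bound for cycles follows [7, 11]. Hiding information in the fine structure of a continuous variable underlies the impossibility results of [4, 20]. Tests built from blocks of independent observations are used in [6, 17]. The new steps are a hiding construction that preserves the drift inequality, and a restart argument that turns the worst case of a block test into an actual alternative.

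## 2 Background

**Risk measures:** Throughout, $\rho$ is a functional on distributions with finite mean that is concave under mixing and Lipschitz in the Wasserstein-1 distance. CVaR at level $\pi$ qualifies, because it equals $\min_z\{z+\mathbb E(X-z)_+/(1-\pi)\}$ [18]. So do the mean, mean-CVaR, and spectral risk measures with bounded spectrum.

**Certificates:** Each arm has its own known *certificate*, which consists of the following.

- A state space $S$, the closure of an open subset of a Euclidean space, and a continuous loss $\ell:S\to\mathbb R$.
- Continuous functions $W\ge f\ge1$ on $S$, where $f$ has compact sublevel sets.
- Sets $S_0,S_1$. Either both equal $S$, or they partition $S$ into two closed sets. In the second case we say that *regenerations are visible*.
- A constant $B>\min_{S_0}W$.

We assume that $|\ell|^{1+\epsilon}\le c_0f$ and $W\le c_0f^q$ for some $c_0,\epsilon>0$ and $q\ge1$. Set
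$$r=\max\{2,\;q(1+1/\epsilon)\},\qquad s=r/(r-1)\in(1,2].$$
We take $c_0,\epsilon,q$ common to all arms and usually omit the arm index. Unless stated otherwise, $C$ denotes a constant depending only on the certificates and $\rho$.

**Markov arms:** A Markov arm is a pair $\mu=(A,\nu)$, where $A$ is a sub-probability kernel from $S$ to $S_1$, $\nu$ is a probability measure on $S_0$, and
$$AW\le W-f,\qquad \nu W\le B. \tag{1}$$
The chain starts from $X_0\sim\nu$. From $x$ it moves according to $A(x,\cdot)$. With the remaining probability it *regenerates*, drawing its next state from $\nu$. The learner sees the states but does not know $A$ or $\nu$. Let $\mathcal L$ be the class of Markov arms, and $\mathcal L^{\rm ac}$ the subclass in which $\nu$ and all $A(x,\cdot)$ have Lebesgue densities.

Taking $W=f=1+|x|^{1+\epsilon}$ forces $A=0$ and gives the independent heavy-tailed arms of [2]. Taking $f=1$ and $W=1/\alpha$ on a compact space gives Doeblin's condition with constant $\alpha$. More generally, the usual drift and minorization conditions [14], $PW_0\le W_0-f+b1_F$ and $P\ge\alpha1_F\nu$ with $W_0\ge0$, give (1) with $A=P-\alpha1_F\nu$ and $W=W_0+b/\alpha$.

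**Hidden arms:** A hidden arm $\kappa$ is a chain $(Z_i)$ of the same form on a standard Borel space, of which only a measurable function $X_i=o(Z_i)\in S$ is observed. We say that $z$ lies *above* $o(z)$. Condition (1) and the support conditions are imposed through $o$, and the initial law is arbitrary. Let $\mathcal H\supset\mathcal L$ be the class of hidden arms.

We write $\kappa^n$ for the law of $(X_0,\dots,X_n)$, $\sigma_\kappa$ for the stationary law of the observation, and $\rho(\kappa)$ for the risk of $\ell$ under $\sigma_\kappa$. For a Markov arm $\mu$, let $\bar\mu\in\mathcal H$ be the same chain started from $\sigma_\mu$.

**Cycles:** Regenerations cut the observations into independent cycles $(x_1,\dots,x_T)\in\Omega=\bigsqcup_{k\ge1}S^k$. Let $\mathcal F_i$ be generated by $(x_1,\dots,x_{i\wedge T})$. Let $\mathcal D$ be the set of laws on $\Omega$ under which $x_i\in S_1$ for $i\ge2$ and
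$$\mathbb E\big[W(x_{i+1})1\{T>i\}\mid\mathcal F_i\big]\le W(x_i)-f(x_i)\quad\text{on }\{T\ge i\}. \tag{2}$$
Let $\mathcal R$ consist of the laws in $\mathcal D$ with $x_1\in S_0$ and $\mathbb EW(x_1)\le B$. Both sets are convex.

The first cycle of a hidden arm has a law $R_0\in\mathcal D$, and the later cycles have a common *cycle law* $R\in\mathcal R$. Every such pair $(R_0,R)$ arises: take as hidden state the history of the current cycle, with a flag marking the first cycle. Since $\sigma_\kappa(g)=\mathbb E_R\sum_ig(x_i)/\mathbb E_RT$, we may write $\rho(R)$ for $\rho(\kappa)$.

We often *mix* a hidden arm $\kappa$ with some $R'\in\mathcal R$, keeping $R_0$ and replacing $R$ by $(1-\theta)R+\theta R'$. The new stationary law is a mixture of those of $R$ and $R'$ with positive weights. The new arm $\kappa_\theta$ satisfies
$$\kappa_\theta^n\ge(1-\theta)^n\kappa^n. \tag{3}$$

The following lemma is proved in Appendix A.

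**Lemma 2.1.** *(a) For $R\in\mathcal D$,*
$$\mathbb E_R\sum_if(x_i)\le\mathbb E_RW(x_1),\qquad \mathbb E_R\Big(\sum_i\big(1+|\ell(x_i)|\big)\Big)^s\le C\,\mathbb E_RW(x_1).$$
*(b) For each $b$, the set $\{R\in\mathcal D:\mathbb E_RW(x_1)\le b\}$ is weakly compact. So is $\mathcal R$, and $\rho$ is continuous on $\mathcal R$.*

## 3 Lower bound

The arms are independent. A pull reveals the next observation of an arm, and an arm moves only when pulled. An algorithm with stopping time $\tau_\delta$ is *$\delta$-correct on a class* if, whenever all arms lie in that class, it stops and recommends an arm of non-minimal risk with probability at most $\delta$.

Let $\mu=(\mu_1,\dots,\mu_K)$ be Markov arms, with arm 1 the best. We call $\mu$ *regular* if
$$\rho(\mu_1)<\rho(\mu_j)<\max_{R\in\mathcal R_1}\rho(R)\qquad\text{for all }j\ne1.$$
With a common certificate, the second inequality only excludes arms of the largest possible risk, which are also excluded in [2]. Define the relative entropy rate
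$$h(\mu_a,\kappa)=\liminf_{n\to\infty}\tfrac1n\operatorname{KL}(\bar\mu_a^n,\kappa^n).$$
For $t$ in the simplex $\Sigma_K$, let
$$\Gamma(t)=\min_{j\ne1}\ \inf_{\rho(\kappa_j)<\rho(\kappa_1)}\big\{t_1h(\mu_1,\kappa_1)+t_jh(\mu_j,\kappa_j)\big\},\qquad V(\mu)=\sup_{t\in\Sigma_K}\Gamma(t). \tag{4}$$
The infimum runs over *hidden* arms $\kappa_1\in\mathcal H_1$ and $\kappa_j\in\mathcal H_j$ with finite rates. For regular $\mu$ such pairs exist: take $\kappa_j=\bar\mu_j$, and mix $\bar\mu_1$ with a maximizer of $\rho$, with $\theta$ near 1. Hence $V(\mu)<\infty$. Proposition 3.5 shows that $V(\mu)>0$.

**Theorem 3.1.** *Let $\mu$ be regular, with all arms in $\mathcal L^{\rm ac}$. Every family of algorithms that are $\delta$-correct on $\mathcal L^{\rm ac}$ satisfies*
$$\liminf_{\delta\to0}\frac{\mathbb E_\mu\tau_\delta}{\log(1/\delta)}\ge\frac1{V(\mu)}.$$

The alternatives in (4) lie outside the class on which the algorithm must be correct. The next proposition explains why it must nevertheless rule them out.

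**Proposition 3.2.** *Let $\kappa\in\mathcal H$ start from its regeneration law $\nu$, with $\nu W<B$. For all $N$ and $\xi>0$ there is a random Markov arm $\kappa_\omega\in\mathcal L^{\rm ac}$ such that $|\rho(\kappa_\omega)-\rho(\kappa)|\le\xi$ for every $\omega$, and*
$$\mathbb E_\omega\,\kappa_\omega^n(E)\ge\kappa^n_{\rm ac}(E)-\xi\qquad\text{for all }n\le N\text{ and Borel }E.$$
*Here $\kappa^n_{\rm ac}$ is the part of $\kappa^n$ that has a Lebesgue density.*

The construction writes the history of the cycle into the fine position of the state, using a random code. Theorem 3.1 and Proposition 3.2 are proved in Appendix B.

**The classical bound:** Suppose $\kappa$ is a Markov chain with kernel $Q$, started from $\sigma_{\mu_a}$, and $\mu_a$ has kernel $P$. Then
$$h(\mu_a,\kappa)=\int\operatorname{KL}\big(P(x,\cdot),Q(x,\cdot)\big)\,\sigma_{\mu_a}(dx).$$
Let $V_{\rm M}(\mu)$ be the value of (4) restricted to such alternatives. This is the constant produced by the usual argument [15, 19].

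**Theorem 3.3.** *Let $\rho$ be CVaR. For arbitrarily small $\alpha$ there is a regular two-armed instance in $\mathcal L^{\rm ac}$, with losses in $[0,1]$ and with $f=1$, $W=1/\alpha$ for both arms, such that*
$$V_{\rm M}(\mu)\ge\frac{V(\mu)}{160\sqrt\alpha}.$$
*This holds with or without visible regenerations.*

In the example (Appendix C), the loss occurs at the end of a long diffusive excursion. A hidden alternative suppresses only the excursions that reach the end. A Markov alternative cannot remember whether the end has been reached, and it pays at every visit to the intermediate states.

**Understanding the lower bound:** With visible regenerations, the limit in the definition of $h$ can be removed. Let $R_a^*$ be the cycle law of $\mu_a$, and $m_a$ its mean cycle length.

**Proposition 3.4.** *For each $R\in\mathcal R_a$, some hidden arm with cycle law $R$ has $h(\mu_a,\kappa)\le\operatorname{KL}(R_a^*,R)/m_a$. If regenerations are visible, none has a smaller rate, and so*
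$$V(\mu)=\sup_{t\in\Sigma_K}\min_{j\ne1}\ \inf_{\substack{R_1\in\mathcal R_1,\ R_j\in\mathcal R_j\\ \rho(R_j)<\rho(R_1)}}\Big\{\frac{t_1}{m_1}\operatorname{KL}(R_1^*,R_1)+\frac{t_j}{m_j}\operatorname{KL}(R_j^*,R_j)\Big\}.$$

For CVaR, $\rho(R)\le v$ holds exactly when $\mathbb E_R\sum_i\big(z-v+(\ell(x_i)-z)_+/(1-\pi)\big)\le0$ for some $z$. As in [2], raising the CVaR is therefore a convex program, and lowering it is a one-parameter family of convex programs.

The dependence on the gaps is explicit. Let $\Delta_j=\rho(\mu_j)-\rho(\mu_1)$ and $\Delta_1=\min_{j\ne1}\Delta_j$.

**Proposition 3.5.** *(a) For all $\kappa\in\mathcal H_a$, we have $h(\mu_a,\kappa)\ge|\rho(\mu_a)-\rho(\kappa)|^r/C$. Hence $V(\mu)^{-1}\le C\sum_a\Delta_a^{-r}$.*

*(b) Let $\rho$ be CVaR and $\epsilon\le2$. Let two arms share the certificate $S=S_0=S_1=[0,\infty)$, $\ell(x)=x$, $f=(1+x)^{1+\epsilon}$, $W=c_1+c_2(1+x)^{2+\epsilon}$, and suppose $\nu_1W\le B-1$. For all sufficiently small gaps $\Delta$,*
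$$\Delta^{-(1+2/\epsilon)}/C\le V(\mu)^{-1}\le C\Delta^{-(1+2/\epsilon)}.$$

The certificate in (b) is the standard one for the sojourn times of a stable M/G/1 queue whose service times have $2+\epsilon$ moments (compare the reflected random walk in [11]). Both propositions are proved in Appendix C.

## 4 The algorithm

On a continuous space no state is visited twice, so we cannot plug an empirical kernel into (4). We use tests on blocks instead.

A *test* is a triple $(n,F,\psi)$, where $n\ge1$, $F=\{f\le y\}$ for an integer $y\ge2B$, and $\psi$ is bounded and measurable on $S^{n+1}$. By Lemma 2.1, every stationary law gives $F$ mass at least $1/2$. For a hidden arm $\kappa$ and observations $X_0,\dots,X_{N-1}$, define
$$\Lambda(\kappa)=\sup_{z\text{ above }F}\log\mathbb E^\kappa_z\,e^{\psi(X_0,\dots,X_n)},$$
$$Y(N,\kappa)=\frac1n\sum_{i=0}^{N-n-1}1_F(X_i)\big(\psi(X_i,\dots,X_{i+n})-\Lambda(\kappa)\big).$$

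For each arm, list all tests whose $\psi$ lies in a fixed countable, uniformly dense subset of $C_c(S^{n+1})$. Allowing repetitions, arrange that the $k$-th test has $n\le k$ and $\|\psi\|_\infty\le k$, and that the first has $\psi=0$. Write $Y_{a,k}$ for the statistic of test $k$ on arm $a$. Set
$$\beta=\log\frac{K-1}\delta,\qquad d=\lceil\log(2+\beta)\rceil,\qquad N_0=\lceil\sqrt\beta\rceil.$$

**Sampling rule:** Pull each arm $N_0$ times, and let $\hat G_a(\kappa)=\max_{k\le d}Y_{a,k}(N_0,\kappa)/N_0$. Let $\hat t\in\Sigma_K$ be the lexicographically first maximizer of
$$\hat\Gamma(t)=\max_a\min_{j\ne a}\ \inf_{\rho(\kappa_j)<\rho(\kappa_a)}\big\{t_a\hat G_a(\kappa_a)+t_j\hat G_j(\kappa_j)\big\}.$$
Put $\tilde t_a=(1-1/d)\hat t_a+1/(dK)$. In the $u$-th subsequent round, pull the arm whose number of subsequent pulls is furthest below $\tilde t_au$.

**Stopping rule:** Let $N_a$ be the current number of observations of arm $a$, and let $E_a(\kappa)=\max_{k\le d}\{Y_{a,k}(N_a,\kappa)-3k\}$. Stop when, for some $a$,
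$$\mathcal Z_a:=\min_{j\ne a}\ \inf_{\rho(\kappa_j)<\rho(\kappa_a)}\big\{E_a(\kappa_a)+E_j(\kappa_j)\big\}\ge\beta.$$

**Recommendation rule:** Output that arm $a$.

### 4.1 Theoretical guarantees

**Theorem 4.1.** *The algorithm is $\delta$-correct on $\mathcal H$. For every regular instance $\mu$ of Markov arms,*
$$\limsup_{\delta\to0}\frac{\mathbb E_\mu\tau_\delta}{\log(1/\delta)}\le\frac1{V(\mu)}.$$

No densities are needed here. For $W=f$, the theorem recovers the asymptotic guarantees of [2] for CVaR and mean-CVaR. We prove $\delta$-correctness from the next lemma and then outline the sample complexity argument. The remaining proofs are in Appendix D.

The growth rate of a test under a Markov arm $\mu_a$ is
$$G(\mu_a,\kappa)=\tfrac1n\,\mathbb E_{\bar\mu_a}\big[1_F(X_0)\big(\psi(X_0,\dots,X_n)-\Lambda(\kappa)\big)\big].$$

**Lemma 4.2.** *For every test and every $\kappa\in\mathcal H$, there is a nonnegative supermartingale $(M_N)$ for the hidden chain of $\kappa$ with $M_0=1$ and $e^{Y(N,\kappa)}\le e^{2\|\psi\|_\infty}M_N$. Consequently, $G(\mu_a,\kappa)\le h(\mu_a,\kappa)$.*

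**$\delta$-correctness:** Let $\kappa_1,\dots,\kappa_K$ be the true arms, $j$ a best arm, and $a$ a worse one. Then $\mathcal Z_a\le E_a(\kappa_a)+E_j(\kappa_j)$. By Lemma 4.2,
$$e^{\mathcal Z_a}\le\Big(\sum_ke^{-k}M^{a,k}_{N_a}\Big)\Big(\sum_ke^{-k}M^{j,k}_{N_j}\Big).$$
The arms are independent and only one moves in each round, so the right side is a supermartingale starting below 1. By Ville's inequality, it reaches $e^\beta$ with probability at most $\delta/(K-1)$. A union bound over $a$ completes the proof.

**Sample complexity:** Let $G^{(d)}=\max_{k\le d}G_k\ge0$. Define $\Gamma_d$ as in (4), with $G^{(d)}$ in place of $h$ and without the restriction to finite rates. The main step is that the tests lose nothing, although $\Lambda$ assumes the worst hidden state at the start of every block.

**Proposition 4.3.** *For regular $\mu$, $\Gamma_d$ increases to $\Gamma$ uniformly on $\Sigma_K$.*

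A second difficulty is that cycle lengths may have infinite variance, so deviation probabilities need not be summable over time. We handle this by counting cycles. A test is active only on a compact set, so its sum over a cycle has exponential tails.

**Computational complexity:** The data enter through $2d$ running sums per arm. The alternatives enter through the vectors $(\rho(\kappa),\Lambda_1(\kappa),\dots,\Lambda_d(\kappa))$, whose range does not depend on the data. We do not claim that this range can be computed efficiently.

**Conclusion:** We determined the asymptotic cost of identifying the system with the smallest steady-state tail risk from a drift inequality alone. That cost is governed by hidden Markov alternatives, and it can exceed the classical bound by an unbounded factor. Efficient implementations remain open, as does value-at-risk, which is neither concave nor continuous.

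## A Bounds on cycles

### A.1 Proof of Lemma 2.1

(a) Summing (2) over $i$ gives the first bound. Put $\varphi=f^{1/(1+\epsilon)}$, so that $1+|\ell|\le C\varphi$ and $W^{1/r}\le Cf/\varphi$. By Jensen's inequality and concavity of $y^{1/s}$,
$$\mathbb E\big[W(x_{i+1})^{1/s}1\{T>i\}\mid\mathcal F_i\big]\le\big(W(x_i)-f(x_i)\big)^{1/s}\le W(x_i)^{1/s}-\varphi(x_i)/C.$$
Hence $\Phi_i=\sum_{l=i}^T\varphi(x_l)$ satisfies $\mathbb E[\Phi_i\mid\mathcal F_i]\le CW(x_i)^{1/s}$. Convexity gives $\Phi_1^s\le s\sum_i\varphi(x_i)\Phi_i^{s-1}$. Since $s-1\le1$ and $(s-1)/s=1/r$, Jensen's inequality yields
$$\mathbb E\Phi_1^s\le C\,\mathbb E\sum_i\varphi(x_i)W(x_i)^{1/r}\le C\,\mathbb E\sum_if(x_i).$$

(b) By (a), the events $\{T>y\}$ and $\{\max_if(x_i)>y\}$ each have probability at most $b/y$. This gives tightness. Condition (2) says that, for every nonnegative $\chi\in C_c(S^i)$, the function
$$1\{T\ge i\}\,\chi(x_1,\dots,x_i)\big(W(x_{i+1})1\{T>i\}-W(x_i)+f(x_i)\big)$$
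has nonpositive mean. This function is continuous and bounded below, so the condition passes to weak limits. So do the support conditions and the bound on $\mathbb EW(x_1)$.

For continuous $g$ with $|g|\le1+|\ell|$, the sum $\sum_ig(x_i)$ is continuous on $\Omega$, and it is uniformly integrable over $\mathcal R$ by (a). The stationary loss law is therefore continuous in $R$ for the Wasserstein-1 distance. ∎

### A.2 Time averages

**Lemma A.1.** *Let $g_i=g(X_i,\dots,X_{i+n})$, and let $\bar g$ be its stationary mean.*

*(a) Suppose $|g|\le1+|\ell(x_0)|$. For every hidden arm with $\mathbb EW(X_0)\le b$,*
$$\mathbb E\max_{N'\le N}\Big|\sum_{i<N'}(g_i-\bar g)\Big|\le C_b(n+1)N^{1/s}.$$

*(b) Suppose $g$ is bounded and vanishes unless $x_0$ lies in a compact set $F$. For a Markov arm with mean cycle length $m$, let $H(N)$ count the cycles begun in the first $N$ observations. For $\xi>0$, the following variable has an exponential tail:*
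$$\sup_N\Big(\Big|\sum_{i<N}g_i-m\bar gH(N)\Big|-\xi H(N)\Big).$$

*Proof.* (a) Sum $g_i-\bar g$ over each cycle after the first. These sums are centered, by the regenerative formula for the stationary law, and they have bounded $s$-th moments by Lemma 2.1. Each depends on at most $n+1$ consecutive cycles, so they split into $n+1$ i.i.d. sequences.

For independent centered $\zeta_l$ and $1\le s\le2$, we have $\mathbb E|\sum\zeta_l|^s\le2\sum\mathbb E|\zeta_l|^s$ [3]. With Doob's inequality, this bounds the contribution of complete cycles. The first cycle and the last, incomplete one contribute at most a constant times the largest $\Phi_1$ among $N$ cycles. That maximum has mean at most $C_bN^{1/s}$.

(b) At any visit to $F$, the expected number of remaining visits in the cycle is at most $\max_FW$, by Lemma 2.1(a). Iterating Markov's inequality shows that the number $U_l$ of visits in cycle $l$ has an exponential tail.

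The sum $\zeta_l$ of $g_i$ over cycle $l$ has mean $m\bar g$ and satisfies $|\zeta_l|\le\|g\|_\infty U_l$. Chernoff's bound on each of the $n+1$ i.i.d. sequences gives, for some $C'$,
$$\mathbb P\Big(\Big|\sum_{l\le k}(\zeta_l-m\bar g)\Big|+\|g\|_\infty U_k>\xi k+y\Big)\le C'e^{-(k+y)/C'}.$$
Sum over $k$. ∎

## B Proof of the lower bound

### B.1 Restarting a hidden arm

A hidden arm may resemble a Markov arm on one block only because of a favorable initial state. The next lemma makes the resemblance permanent while barely changing the cycle law. In this subsection $\mu$ is a single Markov arm, $\sigma=\sigma_\mu$, and $\bar\mu_F$ is $\bar\mu$ conditioned on $X_0\in F$.

**Lemma B.1.** *Let $\kappa\in\mathcal H$, $n\ge1$, $\sigma(F)>0$ and $D=\sigma(F)\operatorname{KL}(\bar\mu_F^n,\kappa^n)<\infty$. For $\theta\in(0,1)$, put*
$$J=\frac{D+\log(1/\theta)}n+2\log\frac1{1-\theta}+\sigma(F^c)\log\frac2\theta.$$
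*There is a hidden chain $\kappa'=(A',\nu')$ with $\nu'W<B$, whose cycle law is within $\theta(1+B)$ of that of $\kappa$ in total variation, such that:*

1. *With a suitable initial law, $h(\mu,\kappa')\le J$.*
2. *With initial law $\nu'$, we have $(\kappa')^{kn}\ge L_k\,\mu^{kn}$ for functions $L_k\ge0$. If $n$ is coprime to the period of $\mu$, then $\liminf_k(kn)^{-1}\log L_k\ge-J$ almost surely under $\mu$.*

*Proof.* Take the disjoint union of the hidden space of $\kappa$ and a copy of $S$, carrying the kernels $A_\kappa$ and $A_\mu$. Let $x_*$, in the copy, minimize $W$ over $S_0$. Put
$$\nu'=(1-\theta)\nu_\kappa+\tfrac\theta2\nu_\mu+\tfrac\theta2\delta_{x_*}.$$
Then $\nu'W<B$.

For $x\in F$, let $\iota_x$ be the conditional law of the initial hidden state of $\kappa$ given $X_0=x$. Since $D<\infty$, it is concentrated above $x$ for $\sigma$-almost every $x\in F$. For all remaining $x\in S$, let $\iota_x$ be the point mass at the copy of $x$.

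Define $A'$ as follows. With probability $\theta$, first replace the hidden state by a draw from $\iota_x$, where $x$ is the current observation. Then move by $A_\kappa$ or $A_\mu$. A replacement does not change the observation, so (1) persists. A cycle of $\kappa'$ can be coupled to one of $\kappa$ unless it starts in the copy or contains a replacement. This has probability at most $\theta+\theta B$.

Define $g$ on $S^{n+1}$ as follows. For $x_0\notin F$, put $g=(\theta/2)^n$. For $x_0\in F$, consider the law of $n+1$ observations of $\kappa$ started from the measure $\int_F\iota_x\,\sigma(dx)$, and let $g$ be the density of its absolutely continuous part with respect to $\bar\mu^n$. The chain rule gives $-\mathbb E_{\bar\mu}[1_F(X_0)\log g]\le D$. Since $\log g\le g$, the function $\log g$ is integrable.

Consider paths with a replacement at the first step and none at the next $n-1$ steps. They show that, from any hidden state above $x$, the law of the next $n$ observations dominates $\theta(1-\theta)^{2n}g(x,\cdot)$ times their law under $\mu$ from $x$. This holds for $\sigma$-almost every $x$. Let
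$$\Pi_k=\prod_{l<k}\theta(1-\theta)^{2n}g(X_{ln},\dots,X_{(l+1)n}),$$
so that $\mathbb E_{\bar\mu}\log\Pi_k\ge-knJ$.

Started from $\int\iota_x\,\sigma(dx)$, the chain satisfies $(\kappa')^{kn}\ge\Pi_k\bar\mu^{kn}$, which proves item 1. Started from $\nu'$, it satisfies $(\kappa')^{kn}\ge\frac\theta2\Pi_k\mu^{kn}$, because $\nu_\mu\ll\sigma$. The $n$-skeleton of a positive Harris chain is ergodic when $n$ is coprime to the period. The ergodic theorem then proves item 2 with $L_k=\frac\theta2\Pi_k$. ∎

### B.2 Proof of Proposition 3.2

**Cells:** Fix $0<\eta<B-\nu W$. Partition $S$ into countably many Borel cells of positive volume and diameter at most $\eta$, on which $W$ and $f$ oscillate by at most $\eta$. The Voronoi cells of a sufficiently fine, locally finite net will do. If regenerations are visible, partition $S_0$ and $S_1$ separately.

Let $R$ be the cycle law of $\kappa$. A *word* is a sequence of cells $w=(c_1,\dots,c_i)$ with which a cycle begins with positive probability. Let $p(c\mid w)$ be the conditional probability that the cycle continues into the cell $c$, and let $p(c)=R(x_1\in c)$. By (2),
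$$\sum_cp(c\mid w)\sup_cW\le\inf_{c_i}(W-f)+3\eta.$$
Let $\gamma_w\in[0,1]$ be the largest factor that brings the left side down to at most $\inf_{c_i}(W-f)$. Since $W\ge1$,
$$(1-\gamma_w)\sum_cp(c\mid w)\le3\eta. \tag{5}$$

**A random code:** Fix an integer $M$. By the isomorphism theorem for atomless probability spaces, identify each cell, under its uniform law, with $M$ circles of equal mass. Assign disjoint arcs of positive length to the countably many words ending in that cell, using the same arcs on every circle. Now rotate all circles by independent uniform angles $\omega$. Let $U_w$ be the uniform law on the union of the $M$ rotated arcs of $w$.

Define $\nu_\omega=\sum_cp(c)U_{(c)}$. For $x$ in an arc of $w$, define
$$A_\omega(x,\cdot)=\gamma_w\sum_cp(c\mid w)\,U_{wc},$$
and put $A_\omega(x,\cdot)=0$ elsewhere. This pair satisfies (1) and has densities, so it defines $\kappa_\omega\in\mathcal L^{\rm ac}$.

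**Risk:** The words visited by $\kappa_\omega$ form a Markov chain whose law does not depend on $\omega$. If all $\gamma_w$ were 1, their last letters would be distributed as the cells visited by $\kappa$. By (5), one cycle of $\kappa_\omega$ and one of $\kappa$ can be coupled to visit the same cells except with probability $3\eta B$. Lemma 2.1(b) gives $\sup_{\omega,M}|\rho(\kappa_\omega)-\rho(\kappa)|\to0$ as $\eta\to0$.

**Observations:** Given the words, each observation picks one of the $M$ circles of its cell uniformly. Except with probability $(N+1)^2/M$, the first $N+1$ observations use distinct circles. In that case the independent rotations make their positions on those circles independent and uniform.

Let $\tilde\kappa^n$ be obtained from $\kappa^n$ by replacing each observation with a uniform point of its cell. The preceding argument and (5) show that $\mathbb E_\omega\kappa_\omega^n$ is within $3\eta N+(N+1)^2/M$ of $\tilde\kappa^n$ in total variation.

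Finally, $\tilde\kappa^n$ dominates the cell average of $\kappa^n_{\rm ac}$. That average converges to $\kappa^n_{\rm ac}$ in $L^1$ as $\eta\to0$, because averaging is an $L^1$ contraction and converges on $C_c$. Choose $\eta$ small and $M$ large. ∎

### B.3 Proof of Theorem 3.1

Write $V=V(\mu)$ and fix $\xi>0$. By compactness of $\Sigma_K$, there is a finite list of pairs from (4) such that every $t$ has a listed pair with $t_1h_1+t_jh_j<V+\xi$. Here $h_a=h(\mu_a,\kappa_a)$.

Apply Lemma B.1 with $F=S$ to each listed arm. First choose $\theta$ so small that the strict order of the risks persists and $2\log\frac1{1-\theta}\le\xi$. Then choose $n$, coprime to the period, so that $J\le h_a+2\xi$. This is possible because $\operatorname{KL}(\bar\mu_a^n,\kappa_a^n)$ is nondecreasing in $n$, so a large $n$ may be reduced to one congruent to 1 modulo the period. Write $L^a(N)=L_{\lceil N/n\rceil}$.

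Let $N_*=\log(1/\delta)/(V+5\xi)$, and let $\mathcal E$ be the event that the algorithm stops by time $N_*$ and recommends arm 1. Fix a listed pair. Replace $\mu_1$ and $\mu_j$ by independent random arms from Proposition 3.2, applied to $\kappa_1'$ and $\kappa_j'$. For a small enough tolerance, arm 1 is suboptimal for every $\omega$, so $\mathcal E$ has probability at most $\delta$.

Average over $\omega$, and split $\mathcal E$ according to the finitely many values of the final counts $(N_a)$. Each piece depends only on the first $N_a$ observations of each arm and on the algorithm's own randomness. The measures $L_k\mu_a^{kn}$ have Lebesgue densities, so they are dominated by $(\kappa_a')^{kn}_{\rm ac}$. Letting the tolerance tend to zero gives
$$\mathbb E_\mu\big[1_{\mathcal E}\,L^1(N_1)L^j(N_j)\big]\le\delta. \tag{6}$$

By Lemma B.1, there is a constant $C'$, independent of $\delta$, and an event of probability at least $1-\xi$ on which
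$$\log L^a(N)\ge-(h_a+3\xi)N-C'$$
for all $N$ and all listed arms. On its intersection with $\mathcal E$, some listed pair has $L^1L^j\ge e^{-(V+4\xi)N_*-2C'}$. Summing (6) over the list gives
$$\mathbb P_\mu(\mathcal E)\le\xi+O\big(\delta e^{(V+4\xi)N_*}\big)=\xi+o(1).$$
Any other recommendation has probability at most $\delta$. Hence $\mathbb E_\mu\tau_\delta\ge(1-\xi-o(1))N_*$. Let $\xi\to0$. ∎

## C Evaluating the lower bound

### C.1 Proof of Proposition 3.4

Under $\bar\mu_a$, the number of regenerations by time $n$ has mean $n/m_a$. It is a bounded stopping time for the sequence of cycles. Let $\kappa$ have the same first-cycle law as $\bar\mu_a$ and cycle law $R$. Data processing and Wald's identity give $\operatorname{KL}(\bar\mu_a^n,\kappa^n)\le(n/m_a)\operatorname{KL}(R_a^*,R)$.

Conversely, let $\kappa$ be any hidden arm with cycle law $R$, and let $\psi$ be bounded on $\Omega$ with $\mathbb E_Re^\psi=1$. The product of $e^\psi$ over the cycles begun at times $1,\dots,n$ has mean 1 under $\kappa$. With visible regenerations, all its factors except the last are functions of $X_0,\dots,X_n$. The Donsker–Varadhan formula,
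$$\operatorname{KL}(P,Q)=\sup_{\psi\text{ bounded}}\big\{\mathbb E_P\psi-\log\mathbb E_Qe^\psi\big\}, \tag{7}$$
gives $\operatorname{KL}(\bar\mu_a^n,\kappa^n)\ge(n/m_a)\mathbb E_{R_a^*}\psi-2\|\psi\|_\infty$. Divide by $n$, let $n\to\infty$, and optimize over $\psi$. ∎

### C.2 Proof of Proposition 3.5

(a) Let $\Delta\le C$ be the Wasserstein-1 distance between the two stationary loss laws, and assume $\Delta>0$. By Kantorovich duality, some $g$ with $|g|\le|\ell|$ has stationary means under $\mu_a$ and $\kappa$ that differ by $\Delta$.

Let $F=\{f\le2B\}$. By Lemma A.1(a), there is $n\le C\Delta^{-r}$ with the following property. For either arm, started anywhere above $F$, the average of $g(X_0),\dots,g(X_n)$ is within $\Delta/3$ of its stationary mean with probability at least $3/4$. Let $\psi$ indicate that this average is within $\Delta/3$ of $\sigma_{\mu_a}(g)$. Lemma 4.2 gives
$$h(\mu_a,\kappa)\ge\frac1{2n}\Big(\frac34-\log\Big(1+\frac{e-1}4\Big)\Big)\ge\frac1{6n}.$$
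Since $\rho$ is Lipschitz, this proves the first claim. In any pair from (4), one of the two risks moves by at least $\Delta_j/2$. Taking $t_a\propto\Delta_a^{-r}$ proves the second.

(b) Here $q=(2+\epsilon)/(1+\epsilon)$ and $r=1+2/\epsilon$, so (a) gives the upper bound. For the lower bound, fix $b>0$ such that $W(x-b)\le W(x)-f(x)$ for all large $x$. For large $x$, the deterministic cycle $x,x-b,x-2b,\dots$, stopped before it falls below $x/2$, has its law in $\mathcal D$.

Mix $\bar\mu_1$ with this cycle, with weight $\theta=1/W(x)$. The resulting cycle law is in $\mathcal R$ because $\nu_1W\le B-1$. The new cycle receives stationary weight at least $x^{-1-\epsilon}/C$. By concavity, the CVaR rises by at least $x^{-\epsilon}/C$, which exceeds $\Delta$ for some $x$ of order $\Delta^{-1/\epsilon}$. Taking $\kappa_2=\bar\mu_2$ and using (3),
$$V(\mu)\le\log\frac1{1-\theta}\le C\Delta^{1+2/\epsilon}.\qquad∎$$

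### C.3 Proof of Theorem 3.3

**The instance:** Fix a large $n$. Let $I_i=[2i,2i+1]$ and $S=I_0\cup\dots\cup I_n$. Put
$$\alpha=1-\frac1{\cosh(1/n)}\ge\frac1{3n^2},\qquad\lambda=e^{-44n},\qquad B=2/\alpha.$$
Condition (1) says that each step regenerates with probability at least $\alpha$. The losses of arms 1 and 2 are $\lambda^{3/4}1_{I_n}$ and $1_{I_n}$. An arm with loss $y1_{I_n}$ and stationary mass $p$ on $I_n$ has CVaR $y\min\{1,p/(1-\pi)\}$.

Under $\mu$, each state is uniform within its interval, and the regenerations are the visits to $I_0$. For visible regenerations, take $S_0=I_0$. Arm 1 stays in $I_0$. The index of arm 2 moves as follows.

- From $0$ it moves to $1$ with probability $\lambda$, and otherwise stays.
- From $i\ge1$ it jumps to $0$ with probability $\alpha$. Otherwise it takes a simple random walk step, reflected at $n$.

Solving the balance equations, an excursion from $1$ makes on average $2\cosh(1/n)\cosh(1-i/n)/\cosh1\in[1.29,2.3]$ visits to each $0<i<n$, and at most one visit to $n$. It reaches $n$ with probability at most $1/n$. The stationary law $\sigma$ of arm 2 therefore satisfies
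$$\sigma(I_0)\ge\tfrac34,\qquad\sigma(I_i)\ge\lambda\ \ (0<i<n),\qquad0<\sigma(I_n)\le\lambda.$$
In particular, $\mu$ is regular.

**Hidden alternatives:** In the cycle law of arm 2, multiply by $\lambda$ the probability of every cycle that reaches $I_n$. Give the removed mass to the one-step cycles, proportionally. These weights never increase when a cycle is extended, so the conditional probability of ending stays at least $\alpha$. The new law is thus in $\mathcal R$. Its stationary mass on $I_n$ is at most $\lambda^2$. By Proposition 3.4, it is realized with rate at most $(\lambda/n)\log(1/\lambda)=44\lambda$.

For arm 1, use the two-step cycle $(I_0,I_n)$ with probability $\lambda$, and the original cycle otherwise. The rate is at most $2\lambda$, and the stationary mass on $I_n$ is at least $\lambda/2$. Since $\lambda^{7/4}/2>\lambda^2$, the order of the risks is reversed. Hence $V(\mu)\le44\lambda$.

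**Markov alternatives:** Suppose both Markov alternatives have rate at most $\lambda n$. Every kernel in the class contracts total variation by the factor $1-\alpha$. With Pinsker's inequality, this shows that each stationary law moves by at most $\sqrt{\lambda n}/\alpha\le1/4$ in total variation. In particular,
$$(1-\pi)\rho(\kappa_1)\le\lambda^{5/4}\sqrt n/\alpha\le3n^{5/2}\lambda e^{-11n}. \tag{8}$$

Let $P$ and $Q$ be the true and alternative kernels of arm 2. Put $k(x)=\operatorname{KL}(P(x,\cdot),Q(x,\cdot))$, and let $k_i$ be its average on $I_i$. Then $k_0\le2\lambda n$ and $\sum_{0<i<n}k_i\le n$.

Let $Q(x,y)$ be the density of the absolutely continuous part of $Q(x,\cdot)$. For $x\in I_i$ put $p=P(x,I_{i+1})$. Then $p=\lambda$ for $i=0$, and $p\ge1/3$ for $0<i<n$. The complement of $I_{i+1}$ contributes at least $(1-p)\log(1-p)\ge-p$ to $k(x)$, so
$$\int_{I_{i+1}}\log Q(x,y)\,dy\ge\log p-1-k(x)/p.$$

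The measure $\sigma\wedge\sigma_{\kappa_2}$ has mass at least $1/2$ on $I_0$, and its normalized density there is at most 2. Start from it and apply Jensen's inequality to the paths $I_0\to I_1\to\dots\to I_n$. By stationarity,
$$\sigma_{\kappa_2}(I_n)\ge\tfrac12\exp\Big(\log\lambda-1-\frac{2k_0}\lambda-\sum_{0<i<n}(\log3+1+3k_i)\Big)\ge\lambda e^{-10n-2}.$$
For large $n$, comparison with (8) gives $\rho(\kappa_2)>\rho(\kappa_1)$. Every Markov pair that reverses the order therefore has a rate above $\lambda n$. Taking $t=(1/2,1/2)$ gives $V_{\rm M}(\mu)\ge\lambda n/2$, and so
$$V_{\rm M}(\mu)/V(\mu)\ge n/88\ge1/(160\sqrt\alpha).\qquad∎$$

## D Theoretical guarantees for the algorithm

### D.1 Proof of Lemma 4.2

Put $\zeta_i=1_F(X_i)(\psi(X_i,\dots,X_{i+n})-\Lambda(\kappa))$. Then $\mathbb E[e^{\zeta_i}\mid Z_0,\dots,Z_i]\le1$ and $|\zeta_i|\le2\|\psi\|_\infty$.

Fix a residue class of $i$ modulo $n$. After $N$ observations, at most one block of this class has begun but is incomplete. Multiply $e^{\zeta_i}$ over the complete blocks, and include the conditional expectation of the incomplete factor given $Z_0,\dots,Z_{N-1}$. This product is a supermartingale. Let $M_N$ be its average over the $n$ classes. The AM–GM inequality gives $e^{Y(N,\kappa)}\le e^{2\|\psi\|_\infty}M_N$.

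Applying (7) to $Y(N+1,\kappa)$ gives
$$\operatorname{KL}(\bar\mu_a^N,\kappa^N)\ge(N+1-n)\,G(\mu_a,\kappa)-2\|\psi\|_\infty.$$
Divide by $N$ and let $N\to\infty$. ∎

### D.2 Proof of Proposition 4.3

The functions $\Gamma_d$ are continuous and increase with $d$. By Lemma 4.2 they are at most $\Gamma$, which is finite and upper semicontinuous. By Dini's theorem it suffices to prove pointwise convergence.

Fix $t$, and choose pairs $(\kappa_{1,d},\kappa_{j,d})$ within $1/d$ of the infimum $\Gamma_d(t)$. Pass to a subsequence along which $j$ is constant, the cycle laws converge to $R_1$ and $R_j$, and $G^{(d)}(\mu_a,\kappa_{a,d})\to J_a\in[0,\infty]$ for $a\in\{1,j\}$. With the convention $0\cdot\infty=0$,
$$\rho(R_j)\le\rho(R_1),\qquad t_1J_1+t_jJ_j\le\lim_d\Gamma_d(t).$$

Say that a cycle law $R$ has *block cost $J$* for arm $a$ if, for every $n$ and every test set $F$, some hidden arm $\kappa$ with cycle law $R$ satisfies
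$$\sigma_{\mu_a}(F)\operatorname{KL}(\bar\mu_{a,F}^n,\kappa^n)\le nJ.$$
The true cycle law $R_a^*$ has block cost 0. By (3), mixing with weight $\theta$ adds at most $\log\frac1{1-\theta}$ to the block cost.

**Step 1: if $J_a<\infty$, then $R_a$ has block cost $J_a$.** Fix $n$ and $F$. Let $\Psi(R_0,R)$ be the law of the first $n+1$ observations when the first cycle has law $R_0$ and the others have law $R$. The map $\Psi$ is weakly continuous. By Lemma 2.1(b), the pairs $(R_0,R)\in\mathcal D\times\mathcal R$ with $R_0(x_1\in F)=1$ form a compact set.

Let $\mathcal C_d$ be the closure of the set of laws of $n+1$ observations of $\kappa_{a,d}$, over all initial laws above $F$. These are convex subsets of one compact metrizable set. Along a further subsequence, they converge in the Hausdorff metric to a compact convex set $\mathcal C$.

For every listed $\psi$, it follows that $\Lambda(\kappa_{a,d})\to\max_{Q\in\mathcal C}\log\mathbb E_Qe^\psi$. Therefore
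$$\sigma_{\mu_a}(F)\,\min_{Q\in\mathcal C}\big\{\mathbb E_{\bar\mu_{a,F}}\psi-\log\mathbb E_Qe^\psi\big\}\le nJ_a.$$
By density this holds for all $\psi\in C_c$, and such $\psi$ suffice in (7). The expression in braces is continuous in each argument, concave in $\psi$ and convex in $Q$. Sion's minimax theorem gives $Q\in\mathcal C$ with $\sigma_{\mu_a}(F)\operatorname{KL}(\bar\mu_{a,F}^n,Q)\le nJ_a$. By compactness and continuity, $Q=\Psi(R_0,R_a)$ for some $R_0\in\mathcal D$. This is the required hidden arm.

**Step 2: making the order strict.** If $\rho(R_1)>\rho(\mu_j)$, replace $R_j$ by $R_j^*$, which has block cost 0. Otherwise, regularity gives $\rho(R_1)<\max_{\mathcal R_1}\rho$. Mixing $R_1$ with a small weight of a maximizer then strictly raises its risk, by concavity.

In both cases we obtain $\rho(R_j)<\rho(R_1)$ with an arbitrarily small increase in block costs. If an arm with $t_a=0$ has no finite block cost, mix in a small weight of $R_a^*$. This makes its cost finite and preserves the strict order.

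**Step 3: from blocks to rates.** Apply Lemma B.1 to both arms. Choose first $\theta$ small, then $F$ large, then $n$ large. The resulting hidden arms keep the strict order of risks, by Lemma 2.1(b). Their rates exceed the block costs by as little as we wish. Hence $\Gamma(t)\le t_1J_1+t_jJ_j\le\lim_d\Gamma_d(t)$. ∎

### D.3 Sample complexity

Write $V=V(\mu)$ and fix $\xi\in(0,V/6)$. By Proposition 4.3, choose $d_0$ with $\Gamma_{d_0}\ge\Gamma-\xi$. Take $\delta$ so small that $d\ge d_0$ and $N_0\ge K$. In this subsection, implied constants may depend on $\mu$ and $\xi$.

After $u$ rounds of tracking, the deficits $\tilde t_au-(N_a-N_0)$ all exceed $-1$ and sum to zero. Each is therefore less than $K$, so $N_a\ge\tilde t_au$.

**Stopping on time with high probability:** Apply Lemma A.1(a) to $1_F\psi/k$ and to $1_F$. Since $|\Lambda|\le k$,
$$\mathbb E\sup_\kappa\max_{N'\le N}\big|Y_{a,k}(N',\kappa)-N'G_k(\mu_a,\kappa)\big|\le CkN^{1/s}. \tag{9}$$
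So, except with probability $O(d^2N_0^{-1/r})$, we have $|\hat G_a(\kappa)-G^{(d)}(\mu_a,\kappa)|\le\xi$ for all $a$ and $\kappa$.

On this event, each term $a\ne1$ of $\hat\Gamma$ is at most $\xi$. To see this, take $j=1$ and the true arms, for which $G^{(d)}=0$ by Lemma 4.2. Thus $|\hat\Gamma-\Gamma_d|\le\xi$, and
$$\Gamma_{d_0}(\hat t)\ge\Gamma_d(\hat t)-\xi\ge\max_t\Gamma_d(t)-3\xi\ge V-4\xi.$$

Let $u=\lceil\beta/(V-6\xi)\rceil$ and $N_*=KN_0+u$. Except with probability $O(\beta^{-1/r})$, the deviations in (9), for $N=N_*$ and $k\le d_0$, are all at most $\xi u/2$. When both events hold, at time $N_*$,
$$\mathcal Z_1\ge(1-1/d)\,u\,(V-4\xi)-\xi u-6d_0\ge\beta$$
for small $\delta$. Hence
$$\mathbb P(\tau_\delta>N_*)=O\big(d^2\beta^{-1/(2r)}\big). \tag{10}$$

**A moment bound:** Apply Lemma A.1(b) to $1_F\psi$ and $1_F$ for the first $d_0$ tests. We obtain a variable $D\ge0$ with an exponential tail, not depending on $\delta$, such that at all times and for all $a$ and $\kappa$,
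$$E_a(\kappa)\ge m_aH_a(N_a)\big(G^{(d_0)}(\mu_a,\kappa)-\xi\big)_+-D.$$
The positive part comes from the first test. Since $\max_t\Gamma_{d_0}(t)\ge V-\xi$, every pair in the definition of $\mathcal Z_1$ contains an arm with $G^{(d_0)}\ge V-\xi$. Therefore
$$\mathcal Z_1\ge(V-2\xi)\min_aH_a(N_a)-2D.$$

The algorithm has thus stopped once every arm has begun $H^*=\lceil(\beta+2D)/(V-2\xi)\rceil$ cycles. Let $T_{a,l}$ be the cycle lengths of arm $a$. Since $\tilde t_a\ge1/(dK)$,
$$\tau_\delta\le KN_0+dK\sum_a\sum_{l\le H^*}T_{a,l}.$$
Fix $s'\in(1,s)$. Minkowski's and Hölder's inequalities give
$$\Big\|\sum_{l\le H^*}T_{a,l}\Big\|_{s'}\le\|T_{a,1}\|_s\sum_l\mathbb P(H^*\ge l)^{1/s'-1/s}=O(\beta).$$
Hence $\|\tau_\delta\|_{s'}=O(d\beta)$.

**Combining the bounds:** Since $d=O(\log\beta)$, Hölder's inequality and (10) give
$$\mathbb E_\mu\tau_\delta\le N_*+\|\tau_\delta\|_{s'}\,\mathbb P(\tau_\delta>N_*)^{1-1/s'}=\frac\beta{V-6\xi}+o(\beta).$$
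Letting $\delta\to0$ and then $\xi\to0$ completes the proof of Theorem 4.1. ∎
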